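# Inverse Game Theory Without a Candidate List: Learning Games of Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse game theory asks for utilities that explain observed equilibria. Kuleshov and Schrijvers showed that this is easy in the standard succinct games when the structure is known, and NP-hard when the structure of each observed game must be picked from a list. We ask what happens when the observations share one structure about which nothing is known. For example, is the data explained by *any* congestion game? We decide this in deterministic polynomial time. When the answer is yes, we construct a polynomial-size congestion game that minimizes the largest number of players with access to one resource. For unrestricted games with bounded payoffs, we construct polynomial-size payoff circuits under which the observations are exact equilibria and the incentives are within a factor $1-\varepsilon$ of the strongest possible. Congestion and hypergraphical games can need $2^{\Omega(\sqrt n)}$ parameters to come within any constant factor. Finally, knowledge of the structure can be what makes the problem hard: fitting a congestion game is NP-complete once we are told which pairs of players may share resources.

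## 1 Introduction

A game-theoretic model makes two kinds of claims. It says how the agents interact, for instance by competing for resources, and it assigns numbers to those interactions. Kuleshov and Schrijvers [15] showed how to test a model against observed equilibria by solving a linear program for the numbers.

Suppose that their program turns out to be infeasible. An analyst who modeled several firms as players in a congestion game has then learned that one particular list of resources is wrong. The firms might still be competing for suppliers or customers that the analyst never thought of. The more basic hypothesis, that the firms are playing *some* congestion game, remains untested.

There are two reasons to expect such a test to be intractable. The possible resources are exponentially many, and a single mixed equilibrium involves exponentially many payoffs. Moreover, the structure-learning problem in [15] is NP-hard with only three candidate structures per observation.

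That hardness proof, however, makes a separate choice of structure for every observation. In the motivating examples of [15], where roads are closed or machines are unavailable, there is one underlying game and only the available actions vary. We ask whether such a game can be fitted when no candidates are supplied at all.

### 1.1 Our Contributions

As in [15], the input consists of correlated equilibria, given exactly as mixtures of product distributions. We exclude trivial answers by marking some equilibrium constraints as strict. We obtain three main results.

- **Unknown structure can be learned in polynomial time.** We decide whether any congestion game, with any number of resources and any delays, explains the data. We also find the least $k$ for which resources accessible to at most $k$ players suffice, and we output a polynomial-size game with nondecreasing delays. The running time is polynomial even when $k$ grows with the number $n$ of players, whereas applying [15] to all $k$-player interactions requires at least $\binom nk$ variables. The method also covers hypergraphical games and graphical games of unbounded degree (Section 4).

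- **Nearly the strongest explanation is succinct and can be found efficiently.** Among all games with payoffs in $[-1,1]$, consider one in which the marked constraints hold by the largest margin. A randomized algorithm finds payoff circuits that attain a $1-\varepsilon$ fraction of this margin and satisfy every equilibrium constraint exactly. The exact optimum is #P-hard to compute, and polynomial-size congestion or hypergraphical games can lose a factor of $\Omega(\sqrt n/\log n)$ (Section 5).

- **Prescribing structure can make both problems hard.** Fitting a congestion game to a given interaction graph is NP-complete. With interactions limited to four players, the best margin is NP-hard to approximate within any constant (Section 6).

### 1.2 Related Work

**Inverse Game Theory.** The closest work is [15]. Its algorithm is polynomial in the number of parameters of a given structure. Other methods likewise begin with given features, a parametric family, or explicit payoff tables [27, 8, 4]. Honorio and Ortiz [14] learn the graph of a linear influence game from pure actions. We know of no earlier polynomial-time algorithm that fits a congestion game with unknown resources to mixed equilibria of many players, or that minimizes the order of interaction.

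**Economics.** Afriat [2] showed that rationalizable consumer data always has a simple explanation, and Echenique, Golovin and Wierman [10] gave a computational version of this principle. Our positive results are analogues for games. Existing tests for team behavior and concave potential games [24, 9, 18] concern pure choices. Every potential game is a congestion game [17, 16], but that representation is generally exponentially large. The role of cliques in potential games on graphs is known from Babichenko and Tamuz [3].

**Theoretical Computer Science.** Section 4 draws on two standard ideas. One is summing over exponentially many features with a kernel [25]. The other is maintaining a small basis, as in identity testing [26, 20] and equivalence testing for mixtures of products [7].

Section 5 builds on recent algorithms for total variation distance. Bhattacharyya, Cormode, Fu and Meel [5] approximate this distance between mixtures of products by domain reduction. Fu [11] uses zonotope compression to do so deterministically for a fixed number of components. We claim no novelty for the compression step. Those theorems approximate a number, while a mixed equilibrium requires a payoff function whose expectations tie *exactly*. We obtain such a function by combining compression with promised continuation values, an idea from repeated games [1]. Our lower bound adapts Razborov's trace-norm method [21] to a Fourier quantity studied by Girish, Sinha, Tal and Wu [12].

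## 2 Preliminaries

Player $i\in\{1,\dots,n\}$ has an explicitly listed action set $A_i$ and a utility $u_i:A\to\mathbb R$, where $A=\prod_iA_i$. Let $m=\sum_i|A_i|$. A distribution $\mathbf p$ on $A$ is a *correlated equilibrium* if

$$\sum_{\mathbf a_{-i}}p(b,\mathbf a_{-i})\,\big[u_i(b,\mathbf a_{-i})-u_i(b',\mathbf a_{-i})\big]\ \ge\ 0 \tag{1}$$

for all $i$ and all $b,b'\in A_i$. It is a *Nash equilibrium* if it is also a product distribution. A *polynomial mixture of products* (PMP) is a distribution $\sum_j\alpha_j\mathbf q_j$ specified by rational weights $\alpha_j$ and the rational marginals of product distributions $\mathbf q_j$ [19].

A *congestion game* assigns a set of resources to each action. A resource $e$ used by $\ell_e(\mathbf a)$ players costs each of them a delay $d_e(\ell_e(\mathbf a))$, and a player's utility is minus its total delay. Rosenthal [22] showed that a unilateral deviation changes the deviator's cost by the same amount as it changes

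$$\Psi(\mathbf a)=\sum_e\sum_{t=1}^{\ell_e(\mathbf a)}d_e(t). \tag{2}$$

A player has *access* to $e$ if one of its actions contains $e$. The *width* of the game is the largest number of players with access to one resource.

## 3 Games of Unknown Structure

We describe a class of structures by the interactions that it permits.

**Definition 3.1.** *An* outcome $o=(S,(b_i)_{i\in S})$ *consists of a set of players and one action for each. Its indicator $\mathbf 1_o(\mathbf a)$ equals one if $a_i=b_i$ for all $i\in S$, and zero otherwise. A* dictionary *is a set $\mathcal D$ of outcomes. A function is* over $\mathcal D$ *if it has the form $\sum_{o\in\mathcal D}v(o)\mathbf 1_o$ for real $v(o)$.*

A dictionary may be exponentially large. We write $\mathcal D_k$ for the dictionary of all outcomes with $|S|\le k$, so every function on $A$ is over $\mathcal D_n$. A game that uses only polynomially many outcomes is a linear succinct game in the sense of [15].

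### 3.1 Observations and Gains

Observation $l\in\{1,\dots,L\}$ consists of nonempty sets of available actions $A_{il}\subseteq A_i$ and a PMP $\mathbf p_l$ supported on $\prod_iA_{il}$. A *constraint* is a tuple $r=(l,i,b,b')$ with distinct $b,b'\in A_{il}$, and it belongs to player $i(r)=i$. Let $R$ be the number of constraints.

For any $u:A\to\mathbb R$, the *gain* $g_r(u)$ is the left side of (1) with $\mathbf p_l$ and $u$ in place of $\mathbf p$ and $u_i$. Let $\mathbf q[i\leftarrow b]$ denote $\mathbf q$ with its $i$-th marginal replaced by the point mass on $b$. If $\mathbf p_l=\sum_j\alpha_j\mathbf q_j$, then

$$g_r(u)=\sum_j\alpha_j\,q_{ji}(b)\,\big(\mathbb E_{\mathbf q_j[i\leftarrow b]}u-\mathbb E_{\mathbf q_j[i\leftarrow b']}u\big).$$

We can therefore compute, in polynomial time, product distributions $\mathbf z_1,\dots,\mathbf z_N$ and a rational matrix $C$ such that

$$\mathbf g(u)=C\boldsymbol\mu(u),\qquad \boldsymbol\mu(u)=(\mathbb E_{\mathbf z_s}u)_{s=1}^N. \tag{3}$$

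### 3.2 Non-Degeneracy

The zero game satisfies every constraint. To exclude it, the data includes rational weights $\theta_r\ge0$, not all zero.

**Condition 1 (Strictness).** *A game* rationalizes *the data with* margin $\gamma>0$ *if $g_r(u_{i(r)})\ge\gamma\theta_r$ for every $r$.*

Thus each $\mathbf p_l$ is an exact equilibrium on the available actions, and the constraints with positive weight are strict. In our constructions, *marked* constraints have weight one and the others have weight zero.

### 3.3 The Two Inverse Problems

**Definition 3.2** (INVERSE-STRUCTURE problem). *Given:*

1. *Observations and weights as above.*
2. *Either one dictionary per player (the* separate *model), or a single dictionary (the* common *model, in which all players have the same utility).*

*Find explicit lists of outcomes and valuations that define a rationalizing game over these dictionaries, or report that there is none.*

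**Definition 3.3** (INVERSE-MARGIN problem). *Given:*

1. *Observations and weights as above.*
2. *An accuracy $\varepsilon\in(0,1)$.*

*Let $\gamma^*\ge0$ be the largest margin attained in a specified class of games with payoffs in $[-1,1]$. Find Boolean circuits that compute the rational payoffs of a game in this class with $g_r(u_{i(r)})\ge(1-\varepsilon)\gamma^*\theta_r$ for all $r$.*

## 4 Learning the Structure of a Game

We first give a condition on a dictionary under which INVERSE-STRUCTURE is tractable. We then apply it to particular classes of games.

### 4.1 General Dictionaries

Introduce a variable $x_{ib}$ for each player $i$ and action $b\in A_i$, and write $\mathbf x^o=\prod_{i\in S}x_{ib_i}$. If we identify a product distribution $\mathbf z$ with its vector of marginals, then $\mathbb E_{\mathbf z}\mathbf 1_o=\mathbf z^o$.

**Property 1.** *A dictionary $\mathcal D$ is* summable *if, for some weights $w_o>0$, the polynomial*

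$$F(\mathbf x)=\sum_{o\in\mathcal D}w_o\,\mathbf x^o$$

*can be evaluated at rational points in polynomial time.*

For a set $I$ of constraints, let $\mathbf g_I$ and $C_I$ denote the corresponding rows in (3).

**Lemma 4.1.** *If $\mathcal D$ is summable, we can find in polynomial time a set $B\subseteq\mathcal D$ with $|B|\le|I|$ such that, for every $u$ over $\mathcal D$, some $u'$ over $B$ has $\mathbf g_I(u')=\mathbf g_I(u)$.*

*Proof.* By linearity, it suffices to find a basis among the vectors $\mathbf g_I(\mathbf 1_o)$, $o\in\mathcal D$. Start with $B=\emptyset$. Call $o\in\mathcal D$ *new* if its vector is outside the span of the vectors of $B$.

Compute a basis $\boldsymbol\lambda^1,\boldsymbol\lambda^2,\dots$ of the orthogonal complement of that span, and put $\mathbf c^j=C_I^T\boldsymbol\lambda^j$. By (3), $\langle\boldsymbol\lambda^j,\mathbf g_I(\mathbf 1_o)\rangle=\sum_sc^j_s\mathbf z_s^o$. With $\circ$ denoting the coordinatewise product, define

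$$Q(\mathbf x)=\sum_j\sum_{s,t}c^j_sc^j_t\,F(\mathbf z_s\circ\mathbf z_t\circ\mathbf x)=\sum_{o\in\mathcal D}w_o\Big(\sum_j\langle\boldsymbol\lambda^j,\mathbf g_I(\mathbf 1_o)\rangle^2\Big)\mathbf x^o .$$

The first expression can be evaluated in polynomial time. The second shows that the coefficient of $\mathbf x^o$ is positive when $o$ is new and zero otherwise. If $Q(\mathbf 1)=0$, we are done.

Otherwise start from $\mathbf x=\mathbf 1$ and visit the variables in order, setting each to zero if $Q$ remains positive. At the end, all variables of some new outcome $o$ survive. No other variable survives, because $o$ would have kept $Q$ positive when that variable was visited. We have thus found $o$, and we add it to $B$.

Each round increases the dimension of the span, so there are at most $|I|$ additions. Every vector $\mathbf g_I(\mathbf 1_o)$ has polynomial bit length, and hence so do the bases computed from these vectors. □

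We may now restrict attention to the linear program

$$\sum_{o\in B}v(o)\,g_r(\mathbf 1_o)\ \ge\ \theta_r\qquad\forall r\in I. \tag{4}$$

**Lemma 4.2.** *For summable dictionaries, INVERSE-STRUCTURE can be solved in deterministic polynomial time. The solution uses at most $R$ outcomes in total.*

*Proof.* In the common model, solve (4) with $I$ containing all constraints. In the separate model, solve it once per player, with that player's dictionary and constraints. A solution has margin one. Conversely, dividing any rationalizing game by its margin and applying Lemma 4.1 gives a solution. □

The analyst need not know in advance which constraints to mark. Solving the problem once for each single marked constraint, and adding the solutions that exist, makes strict every constraint that can be strict.

### 4.2 Inferring the Structure of Popular Games

Throughout this subsection, let $y_i=\sum_{b\in A_i}x_{ib}$.

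**Hypergraphical Games.** A hypergraphical game has *order* at most $k$ if each $u_i$ is a sum of payoffs from subgames that involve $i$ and at most $k-1$ others. Outcomes that do not involve $i$ have no effect on its gains. Fitting such a game with an unknown hypergraph is therefore the separate model over $\mathcal D_k$.

With unit weights, $F$ is the sum of the coefficients of $t^0,\dots,t^k$ in $\prod_i(1+ty_i)$. It can be computed with $O(m+n^2)$ arithmetic operations for every $k$. Trying $k=1,\dots,n$ finds the least order.

**Graphical Games.** Let $H$ be a graph on the players, and let $N[i]$ consist of $i$ and its neighbors. The outcomes with $S\subseteq N[i]$ form a summable dictionary, with $F=\prod_{j\in N[i]}(1+y_j)$. We can thus fit a graphical game on $H$ whatever its degree.

If $H$ is unknown, start with the complete graph and delete each edge in turn whenever the data remains rationalizable. Rationalizability is preserved by adding edges, so the resulting graph is minimal under inclusion.

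**Congestion Games.** We claim that a congestion game of width at most $k$ rationalizes the data if and only if some common utility $\Phi$ over $\mathcal D_k$ does.

Given the congestion game, take $\Phi=-\Psi$. It has the same gains, and each resource contributes to (2) a function of at most $k$ players. Hence $\Phi$ is over $\mathcal D_k$.

Conversely, let $\Phi=\sum_ov(o)\mathbf 1_o$, and discard the constant term. Consider an outcome $o$ that prescribes actions $b_1,\dots,b_s$ to players $i_1,\dots,i_s$.

- If $v(o)<0$, create one resource and put it in each of these $s$ actions. Its delay is zero below load $s$ and $-v(o)$ from load $s$ on. It contributes $-v(o)\mathbf 1_o$ to $\Psi$.
- If $v(o)>0$, create resources $e_1,\dots,e_s$. Put $e_j$ in the prescribed actions of $i_1,\dots,i_{j-1}$ and in every action of $i_j$ *except* $b_j$. Its delay is zero below load $j$ and $v(o)$ from load $j$ on. It reaches load $j$ exactly when $i_j$ is the first player to disagree with $o$. Together these resources contribute $v(o)(1-\mathbf 1_o)$ to $\Psi$.

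Thus $-\Psi$ and $\Phi$ differ by a constant, which proves the claim. Adding a private resource of zero delay to each action makes distinct actions distinct sets. Together with Lemma 4.2, these constructions give our first main result.

**Theorem 4.3.** *Each of the following can be found, or shown not to exist, in deterministic polynomial time:*

1. *A rationalizing congestion game whose width is least among all rationalizing congestion games. It has at most $kR+m$ resources, where $k$ is its width, and its delays are nonnegative and nondecreasing.*
2. *A rationalizing hypergraphical game of least order, with at most $R$ outcomes.*
3. *A rationalizing graphical game with at most $R$ outcomes, either on a given graph or on an inclusion-minimal graph.* □

Order $n$ imposes no restriction. Data that any game explains is therefore explained by a linear succinct game, so succinctness alone cannot be refuted. The congestion hypothesis can be. For example, the four strict best responses of matching pennies, each observed with the opponent's action fixed, would force $\Psi$ to decrease around a cycle.

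## 5 Learning Games with Large Margins

Theorem 4.3 does not control how large the incentives are relative to the payoffs. We now show that a game with nearly the strongest incentives can also be found, provided that we allow a more general representation.

### 5.1 Compressing the Space of Utilities

By (3), a bounded utility matters only through its image in

$$Z=\{\boldsymbol\mu(u)\;:\;u:A\to[-1,1]\}\subseteq\mathbb R^N .$$

For a matrix $V$ with $N$ rows, let $Z(V)=\{V\boldsymbol\xi:\|\boldsymbol\xi\|_\infty\le1\}$. The set $Z$ has this form, with one column per joint action. We reduce the number of columns by a standard sampling argument that goes back to Schechtman [23]. We include a proof in order to control bit lengths.

**Lemma 5.1.** *Let $V\in\mathbb Q^{N\times J}$, let $1/\eta$ be a positive integer, and let $\delta\in(0,1)$. In randomized polynomial time we can compute a matrix $W$ with $T=\mathrm{poly}(N,1/\eta,\log(1/\delta))$ columns such that, with probability at least $1-\delta$,*

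$$(1-\eta)Z(V)\subseteq Z(W)\subseteq Z(V). \tag{5}$$

*Each column of $W$ is a column of $V$ times a rational of $O(\log(NJT/\eta))$ bits.*

*Proof.* Give the space $X=\{V^T\boldsymbol\lambda:\boldsymbol\lambda\in\mathbb R^N\}$ the $\ell_1$ norm. The case $X=\{0\}$ is trivial. Compute $\sigma_j=\max\{x_j:\mathbf x\in X,\ \|\mathbf x\|_1\le1\}$ by linear programming. By Auerbach's lemma, $X$ has a basis of unit vectors $\mathbf e^h$ in which every unit vector has coefficients in $[-1,1]$. Hence $\sigma_j\le\sum_h|e^h_j|$, and $\sum_j\sigma_j\le N$.

Let $\pi_j$ be probabilities proportional to $\lfloor J\sigma_j\rfloor+1$, so that $\pi_j\ge\sigma_j/(N+1)$. Draw $j_1,\dots,j_T$ independently from $\pi$, and define the seminorm

$$\|\mathbf x\|'=\frac1T\sum_{t=1}^T\frac{|x_{j_t}|}{\pi_{j_t}} .$$

For a unit vector, each summand has mean one and lies in $[0,N+1]$. Put $\tau=\eta/4$, and take a $\tau$-net of the unit sphere with at most $(3/\tau)^N$ points. Choose

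$$T\ge(N+1)^2\tau^{-2}\big(N\ln(3/\tau)+\ln(2/\delta)\big).$$

By Hoeffding's inequality, with probability at least $1-\delta$ every net point has $\|\mathbf x\|'\in[1-\tau,1+\tau]$. The maximum $M$ of $\|\cdot\|'$ on the sphere then satisfies $M\le1+\tau+\tau M$, and the minimum is at least $1-\tau-\tau M$. With $\kappa=(1-\tau)/(1+\tau)$, it follows that $1-4\tau\le\kappa\|\mathbf x\|'\le1$ on the sphere.

Let column $t$ of $W$ be column $j_t$ of $V$ multiplied by $\kappa/(T\pi_{j_t})$. Then

$$(1-\eta)\|V^T\boldsymbol\lambda\|_1\le\|W^T\boldsymbol\lambda\|_1\le\|V^T\boldsymbol\lambda\|_1\qquad\forall\boldsymbol\lambda .$$

These are the support functions of the three convex sets in (5). □

### 5.2 Recovering a Game with Exact Equilibria

The next lemma turns any point of the compressed set back into a bounded utility, with no error in its expectations.

**Lemma 5.2.** *In randomized time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$, we can compute a matrix $W$ for which the following hold with probability at least $1-\delta$:*

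1. *$(1-\varepsilon)Z\subseteq Z(W)$.*
2. *Given any rational $\mathbf y\in Z(W)$, we can construct in polynomial time a circuit for a function $u:A\to[-1,1]$ with $\boldsymbol\mu(u)=\mathbf y$.*

*Proof.* Let $D_{ib}$ be the $N\times N$ diagonal matrix whose $s$-th entry is the probability that $i$ plays $b$ under $\mathbf z_s$. Define $Z_i$ like $Z$, using functions of $a_i,\dots,a_n$ only. Then $Z_1=Z$ and $Z_{n+1}=[-1,1]\cdot\mathbf 1$. Conditioning on $a_i$ gives the Minkowski sum

$$Z_i=\sum_{b\in A_i}D_{ib}Z_{i+1}.$$

Let $W_{n+1}$ be the single column $\mathbf 1$. For $i=n,\dots,1$, form $V_i$ by placing the blocks $D_{ib}W_{i+1}$, $b\in A_i$, side by side. Obtain $W_i$ from $V_i$ by Lemma 5.1, with $\eta=1/\lceil n/\varepsilon\rceil$ and failure probability $\delta/n$. Each step adds only polynomially many bits to each entry, so all these matrices have polynomial size. Output $W=W_1$, and assume that every step succeeded.

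Since $Z(V_i)=\sum_bD_{ib}Z(W_{i+1})$, induction gives $(1-\eta)^{n+1-i}Z_i\subseteq Z(W_i)$. This proves the first claim.

For the second, we compute $u(\mathbf a)$ by reading the actions in order. We maintain a vector $\mathbf y_i\in Z(W_i)$ of promised conditional expectations, beginning with $\mathbf y_1=\mathbf y$. Because $Z(W_i)\subseteq Z(V_i)$, the polytope

$$\Big\{(\boldsymbol\xi_b)_{b\in A_i}\;:\;\sum_bD_{ib}W_{i+1}\boldsymbol\xi_b=\mathbf y_i,\quad\|\boldsymbol\xi_b\|_\infty\le1\ \ \forall b\Big\} \tag{6}$$

is nonempty. Compute its lexicographically least vertex. Only then read $a_i$, and set $\mathbf y_{i+1}=W_{i+1}\boldsymbol\xi_{a_i}$. The last vector $\mathbf y_{n+1}$ is $\mathbf 1$ times a number in $[-1,1]$, and we define $u(\mathbf a)$ to be that number.

The chosen vertex depends only on $a_1,\dots,a_{i-1}$. Therefore

$$\mathbf y_i(a_1,\dots,a_{i-1})=\sum_bD_{ib}\,\mathbf y_{i+1}(a_1,\dots,a_{i-1},b).$$

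Expanding this identity $n$ times gives $\mathbf y=\sum_{\mathbf a}u(\mathbf a)D_{1a_1}\cdots D_{na_n}\mathbf 1=\boldsymbol\mu(u)$.

It remains to check that the numbers stay short along this chain of linear programs. Let $E$ be a common denominator of all entries of all the $V_i$ and $W_i$, and let $\Delta_i$ be a common denominator of $\mathbf y_i$. At a vertex of (6), the coordinates other than $\pm1$ correspond to linearly independent columns of $V_i$. By Cramer's rule, the vertex has common denominator $\Delta_iK_i$, where $K_i$ is one or the absolute value of a nonzero minor of the integer matrix $EV_i$. We may thus take $\Delta_{i+1}=\Delta_iK_iE$.

The bit length of $K_iE$ has a polynomial bound that does not depend on $\mathbf y_i$, so the lengths of the denominators grow additively. The entries of $\mathbf y_{i+1}$ are bounded by the absolute row sums of $W_{i+1}$. Hence $u$ is computed by a deterministic polynomial-time procedure, which we convert into a circuit. □

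**Theorem 5.3.** *INVERSE-MARGIN can be solved with probability at least $1-\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$, for each of three classes: all games, all common-utility games, and all graphical games on a given graph.*

*Proof.* For the class of all games, compute $W$ and solve the linear program

$$\begin{aligned}\text{maximize}\quad&\gamma\\ \text{subject to}\quad&(CW\boldsymbol\xi^{i(r)})_r\ge\gamma\theta_r&&\forall r,\\&\|\boldsymbol\xi^i\|_\infty\le1&&\forall i.\end{aligned}$$

By the first part of Lemma 5.2, its value is at least $(1-\varepsilon)\gamma^*$. By the second, we can construct $u_i$ with $\boldsymbol\mu(u_i)=W\boldsymbol\xi^i$. Equation (3) shows that these utilities have the required gains.

For a common utility, use one vector $\boldsymbol\xi$ for all players. For a graph, apply Lemma 5.2 separately to the coordinates in each $N[i]$, with failure probability $\delta/n$. □

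### 5.3 Why Approximation and Circuits Are Needed

**Proposition 5.4.** *Computing $\gamma^*$ exactly for the class of all games is #P-hard.*

*Proof.* It is #P-hard to compute $\frac12\|P_1-P_0\|_1$ for two product distributions on $\{0,1\}^n$ [6]. Add players $0$ and $*$, each with actions $\{0,1\}$. In observation $b\in\{0,1\}$, player $0$ plays $b$, and its constraint is marked. With probability $\frac12$, player $*$ plays $0$ and players $1,\dots,n$ follow $P_b$. Otherwise they and $*$ all play $1$. All actions are available.

We may give zero utility to everyone except player $0$. The difference $f=u_0(1,\cdot)-u_0(0,\cdot)$ is an arbitrary function into $[-2,2]$. Let $f_0$ be its restriction to $a_*=0$, and let $c$ be its value at the all-ones profile. The marked gains are $\frac12(\mathbb E_{P_1}f_0+c)$ and $-\frac12(\mathbb E_{P_0}f_0+c)$. Their average is at most $\frac12\|P_1-P_0\|_1$. Both equal this bound when $f_0=2\,\mathrm{sign}(P_1-P_0)$ and $c=-\frac12(\mathbb E_{P_1}f_0+\mathbb E_{P_0}f_0)$. □

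We next show that the circuits cannot be replaced by the games of Section 4, even if we allow very large valuations that cancel each other.

**Theorem 5.5.** *For every odd $h$, there is a single observation with $n=2h+1$ players, one of whom is called player $0$, such that:*

1. *A common-utility game with payoffs $\pm1$ has margin at least $1/\sqrt{3h}$.*
2. *Suppose that a game is a congestion game with $d\ge1$ resources, or that its $u_0$ is a combination of $d\ge1$ outcomes. If no deviation of player $0$ changes $u_0$ by more than $2$, then the margin is at most $\frac3h\big(1+\frac12\log_2((h+1)d)\big)$.*

*In particular, attaining a constant fraction of the optimal margin requires $d=2^{\Omega(\sqrt n)}$.*

*Proof.* The players choose signs $a_0,x_1,\dots,x_h,y_1,\dots,y_h$. To draw from $\mathbf p$, pick $j\in\{1,\dots,h\}$ uniformly, and then pick a uniform profile subject to $a_0x_jy_j=1$. This is a mixture of $4h$ products, and

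$$p(a_0,\mathbf x,\mathbf y)=2^{-n}\big(1+a_0\langle\mathbf x,\mathbf y\rangle/h\big).$$

Mark both constraints of player $0$, and let $f=\frac12(u_0(1,\cdot)-u_0(-1,\cdot))$. With expectations over uniform $\mathbf x,\mathbf y$, the two marked gains are

$$\tfrac1h\,\mathbb E[f\cdot\langle\mathbf x,\mathbf y\rangle]\ \pm\ \mathbb Ef. \tag{7}$$

For the first claim, let $s_t=a_0x_ty_t$ and give everyone the utility $\mathrm{sign}(\sum_ts_t)$. A deviation by the player choosing $x_t$ or $y_t$ flips only $s_t$. If $j=t$, then $s_t=1$ and the deviation cannot help. If $j\ne t$, then $s_t$ is uniform and independent of that player's action and the other $s_{t'}$, so the expected utility is unchanged. Thus all unmarked constraints hold.

Here $f=\mathrm{sign}\langle\mathbf x,\mathbf y\rangle$ has mean zero, and both gains in (7) equal $\mathbb E|\langle\mathbf x,\mathbf y\rangle|/h$. The inner product has second moment $h$ and fourth moment at most $3h^2$. By Hölder's inequality, the gains are at least $1/\sqrt{3h}$.

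For the second claim, view $f$ as a $2^h\times2^h$ matrix with entries in $[-1,1]$. An outcome contributes rank at most one. A resource contributes rank at most $h+1$, because its term depends on $\mathbf x$ only through a load in $\{0,\dots,h\}$. So $f$ has rank at most $\varrho=(h+1)d$. Define

$$\varphi(t)=\mathbb E\Big[f\prod_{j=1}^h(1+tx_jy_j)\Big]=\sum_{S\subseteq\{1,\dots,h\}}t^{|S|}\,2^{-h}\boldsymbol\chi_S^Tf\boldsymbol\chi_S,$$

where the vectors $\boldsymbol\chi_S(\mathbf x)=2^{-h/2}\prod_{j\in S}x_j$ form an orthonormal basis. By (7), the margin is at most $\varphi'(0)/h$.

For $|t|\le1$ the product is a probability density, so $|\varphi(t)|\le1$. The absolute values of the coefficients of $\varphi$ sum to at most

$$2^{-h}\|f\|_{\mathrm{tr}}\le2^{-h}\sqrt\varrho\,\|f\|_F\le\sqrt\varrho .$$

Let $\psi$ be the truncation of $\varphi$ to degree $D=1+\lfloor\log_2\sqrt\varrho\rfloor$. On $[-\frac12,\frac12]$ we have $|\psi|\le1+\sqrt\varrho\,2^{-D-1}\le\frac32$. Bernstein's inequality states that a polynomial of degree at most $D$, bounded by $M$ on $[-c,c]$, has derivative at most $DM/c$ at zero. Hence $\varphi'(0)=\psi'(0)\le3D$. □

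## 6 Learning Games with Prescribed Structure

The algorithms above use the freedom to choose the interactions. We finish by showing that natural restrictions on this freedom make both problems hard.

A congestion game *respects* a graph $H$ if any two players with access to a common resource are adjacent in $H$. Theorem 4.3 lets us test whether the data fits a congestion game, and also whether it fits a graphical game on $H$. Testing whether it fits a congestion game that respects $H$ is harder.

**Theorem 6.1.** *Given data and a graph $H$, it is NP-complete to decide whether a congestion game that respects $H$ rationalizes the data. This holds even if every observation is a product distribution.*

*Proof.* In the construction of Section 4.2, the resources created for an outcome are accessible only to its players. The problem is therefore equivalent to the common model over the outcomes whose players form a clique of $H$. It is in NP: guess a basis of at most $R$ such outcomes and solve (4).

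For hardness, we reduce from deciding whether a graph $H_0$ has a clique of size $k\ge1$. Each vertex $i$ is a player with action $x_i\in\{0,1\}$. Add a player $0$ with actions $\{0,1\}$ and a player $*$ with actions $\{0,\dots,k\}$. Form $H$ by joining both new players to every vertex of $H_0$, but not to each other.

In observation $l\in\{0,\dots,k\}$, player $*$ has only action $l$ available, and the others have both of their actions. Each vertex player independently plays $1$ with probability $t_l=(l+1)/(k+2)$. Player $0$ plays $l\bmod2$, and its constraint for that action is marked.

Suppose that $\Phi$ rationalizes the data. Only outcomes that involve player $0$ contribute to $\Phi|_{a_0=1}-\Phi|_{a_0=0}$. These omit $*$, and their other players form a clique of $H_0$. When each vertex plays $1$ with probability $t$, the expected difference is thus a polynomial $P(t)$, independent of $a_*$, whose degree is at most the clique number of $H_0$. The marked constraints force $P$ to alternate strictly in sign at $t_0,\dots,t_k$. So $P$ is nonzero and has at least $k$ roots, and $H_0$ has a clique of size $k$.

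Conversely, suppose that vertices $1,\dots,k$ form a clique. Choose $P(t)=\sum_{j=0}^kc_jt^j$ with $P(t_l)=(-1)^{l+1}$, and put

$$\Phi_0=a_0\sum_{j=0}^kc_j\,x_1\cdots x_j .$$

This satisfies the marked constraints. Let $\beta_{il}$ be the expected advantage under $\Phi_0$ of action $1$ over action $0$ for vertex $i$ in observation $l$. Then

$$\Phi=\Phi_0-\sum_{i,l}\beta_{il}\,x_i\,\mathbf 1[a_*=l]$$

makes every vertex player indifferent in every observation and leaves the gains of player $0$ unchanged. Player $*$ has no constraints. Every term of $\Phi$ involves a clique of $H$, as required. □

Finally, Theorem 4.3 controls the order of a game, and Theorem 5.3 controls its margin. Controlling both at once is hard, even in a class with polynomially many parameters.

**Theorem 6.2.** *For hypergraphical games of order at most four with payoffs in $[-1,1]$, it is NP-hard to approximate $\gamma^*$ within any constant factor.*

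*Proof.* Håstad [13] showed that, for every $\delta>0$, it is NP-hard to distinguish systems of three-variable parity equations in which a $1-\delta$ fraction can be satisfied from those in which at most a $\frac12+\delta$ fraction can. Write each equation as $\pm x_ix_jx_k=1$ over $\{\pm1\}^n$, and let $Q$ be the average of the left sides. Since $Q$ is odd, $\|Q\|_\infty$ is at least $1-2\delta$ in the first case and at most $2\delta$ in the second. We may assume that $Q\ne0$.

Let $X$ be the set of points with at most three negative coordinates. A function of degree at most three that vanishes on $X$ is zero. Otherwise we could write it in $0/1$ variables and obtain a nonzero value at the indicator of a minimal monomial. Hence $\alpha=\max_X|Q|$ is positive, and we can find $\mathbf x^\circ$ with $Q(\mathbf x^\circ)=\alpha$.

Take one player per variable and a player $0$, all with actions $\pm1$ always available. Write $[\mathbf x]$ for the point mass at $\mathbf x$. We include one observation for each of the distributions

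$$\tfrac12[\mathbf x^\circ]+\tfrac12[-\mathbf x^\circ]\qquad\text{and}\qquad\tfrac12[\mathbf x]+\frac{\alpha-Q(\mathbf x)}{4\alpha}[\mathbf x^\circ]+\frac{\alpha+Q(\mathbf x)}{4\alpha}[-\mathbf x^\circ]\quad(\mathbf x\in X).$$

In each, the variable players follow that distribution, and player $0$ mixes uniformly and independently of them. In one more observation, player $0$ plays $1$ against $\mathbf x^\circ$. Its constraint there is the only marked one.

In a game of order at most four, $f=u_0(1,\cdot)-u_0(-1,\cdot)$ has degree at most three. Indifference forces $f$ to have mean zero under every displayed distribution. The first gives $f(-\mathbf x^\circ)=-f(\mathbf x^\circ)$. The others then give $f=(f(\mathbf x^\circ)/\alpha)\,Q$ on $X$, and hence everywhere. Since $|f|\le2$, the marked gain $f(\mathbf x^\circ)$ is at most $2\alpha/\|Q\|_\infty$.

This bound is attained by $u_0=a_0Q/\|Q\|_\infty$, with zero utility for the other players. So $\gamma^*=2\alpha/\|Q\|_\infty$. As $\alpha$ is known, a constant-factor approximation to $\gamma^*$ distinguishes the two cases once $\delta$ is small enough. □
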